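\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\N}{\mathbb N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Which kernels accelerate the Bregman inertial forward-reflected-backward method?}
\author{Claude}
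\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Bregman inertial forward-reflected-backward (BiFRB) method of Wang and Wang accepts Nesterov's inertial parameters. We determine, for every kernel $h$, what these parameters achieve on convex composite problems. If $h-\norm{\cdot}^2/2$ is affine, then function values converge at the rate $O(1/k^2)$ exactly for stepsizes below $4/(3L)$, and the iterates converge. This gives the acceleration that Malitsky and Tam asked for. If $h-\norm{\cdot}^2/2$ is convex but not affine, then small stepsizes give the rate $O(1/k)$ on coercive problems, and no stepsize improves the exponent. For all other kernels, convergence fails on some problem for every stepsize. We also show that inertia in the dual space is no remedy: for every nonquadratic $C^4$ kernel in dimension at least two, the resulting method cycles on a convex problem.
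\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
\end{equation}
where $f:\Rn\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc), and $g:\Rn\to\R$ has an $L$-Lipschitz gradient. When they introduced the forward-reflected-backward (FRB) method, Malitsky and Tam~\cite[Section 7]{MT} asked whether it admits an acceleration in the manner of Nesterov~\cite{Nes}. Wang and Wang~\cite{WW} proposed a Bregman inertial version, BiFRB (Algorithm~\ref{alg:BiFRB}), which depends on a kernel $h$. For $h=\norm{\cdot}^2/2$ it is the inertial FRB method
\begin{equation}\label{iFRB}
x_{k+1}\in\prox_{\lambda f}\big(x_k+\alpha_k(x_k-x_{k-1})-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\big).
\end{equation}
For a class of kernels with strong convexity modulus greater than $2$, they obtained a stepsize rule that does not involve the parameters $\alpha_k\in[0,1)$. Their answer to Malitsky and Tam~\cite[Remark 4.3(ii)]{WW} is that Nesterov's parameters are therefore admissible. This leaves open whether those parameters produce an accelerated rate.

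\emph{Our aim is to find all kernels for which Nesterov's parameters accelerate BiFRB on convex problems, and to describe what happens for the other kernels.}

Our \emph{main contribution} is a classification in terms of the function $\phi=h-\norm{\cdot}^2/2$.
\begin{itemize}
\item[(i)] If $\phi$ is affine and $\lambda L<4/3$, then $F(x_k)-\min F=O(1/k^2)$ and $(x_k)$ converges (Theorem~\ref{thm:fast}). The stepsize range is exact (Proposition~\ref{prop:sharp}).
\item[(ii)] If $\phi$ is convex but not affine, then the rate is $O(1/k)$ on coercive problems under an explicit stepsize rule (Theorem~\ref{thm:slow}). No stepsize guarantees a larger exponent (Theorem~\ref{thm:lower}). All kernels covered by the inertia-free rule of~\cite{WW} are of this type.
\item[(iii)] If $\phi$ is not convex, then for every stepsize there is a strongly convex problem on which the function values do not converge to the minimum (Theorem~\ref{thm:fail}).
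\end{itemize}
One may suspect that (ii) and (iii) occur only because BiFRB combines a Bregman step with Euclidean inertia. The mirror inertial FRB method of Wang, Themelis, Ou and Wang~\cite{WTOW} has no such mismatch, so we classify its $C^4$ kernels too. With Nesterov's parameters and $n\geq2$, it accelerates if $h$ is quadratic, and it cycles on some convex problem otherwise (Theorem~\ref{thm:mirror}).

The closest earlier results are the following. The rate $O(1/k^2)$ is known for FISTA~\cite{BT} and for the accelerated backward-forward method~\cite{THG,WP}, and these analyses take $\lambda L\leq1$. It is also known for the gradient extrapolation method of Lan and Zhou~\cite{LZ}. None of these is~\eqref{iFRB}: they evaluate $\nabla g$ at auxiliary points or reuse the previous subgradient of $f$. The fast reflected method of~\cite{BNZ} also carries a correction term. For $f=0$, scheme~\eqref{iFRB} is close to the gradient correction methods of~\cite{SDJS,ACFR}. For $f=0$, strongly convex $g$ and constant inertia, Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite[Theorem 2.6, Remark 4.4]{PT} obtain accelerated linear rates in the range $\lambda L<4/3$. On the Bregman side, Dragomir et al.~\cite{DTAB} rule out acceleration under relative smoothness by choosing a worst-case kernel. Our negative results concern two particular methods, but they hold for each prescribed kernel.

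Section~\ref{sec:pre} fixes notation. Section~\ref{sec:merit} states the method and proves a descent inequality, from which Section~\ref{sec:rates} derives the rates. Section~\ref{sec:lower} contains the negative results for BiFRB, and Section~\ref{sec:mirror} treats the mirror method. Some open questions are collected in Section~\ref{sec:end}.

\section{Notation and preliminaries}\label{sec:pre}
We write $\N=\{0,1,2,\ldots\}$ and use the Euclidean inner product and norm on $\Rn$. A function is coercive if it tends to $\infty$ as $\norm{x}\to\infty$. For differentiable $\psi:\Rn\to\R$, put $D_\psi(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}$. Direct expansion gives the three-point identity
\begin{equation}\label{three}
\ip{\nabla\psi(x)-\nabla\psi(y)}{x-z}=D_\psi(z,x)-D_\psi(z,y)+D_\psi(x,y).
\end{equation}

\begin{fact}[{\cite[Theorem 18.15]{BC}}]\label{fact:smooth}
Let $\psi:\Rn\to\R$ be convex and differentiable, and let $M>0$. Then $\nabla\psi$ is $M$-Lipschitz if and only if $D_\psi(x,y)\leq M\norm{x-y}^2/2$ for all $x,y$. In that case,
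\[
D_\psi(x,y)\geq\frac{\norm{\nabla\psi(x)-\nabla\psi(y)}^2}{2M},\qquad
\ip{\nabla\psi(x)-\nabla\psi(y)}{x-y}\geq\frac{\norm{\nabla\psi(x)-\nabla\psi(y)}^2}{M}.
\]
\end{fact}

We index Nesterov's parameters as in~\cite[Remark 4.3(ii)]{WW}:
\begin{equation}\label{nesterov}
t_{-1}=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}{2},\qquad\alpha_k=\frac{t_k-1}{t_{k+1}}.
\end{equation}

\begin{lemma}\label{lem:t}
The numbers $\delta_k=t_{k+1}-t_k$ decrease and lie in $(1/2,1)$. Moreover, $\alpha_k\to1$, and for $k\in\N$ we have $(k+3)/2\leq t_k\leq k+2$, $0<\alpha_k\leq1-1/t_{k+1}$, and
\begin{equation}\label{tprop}
t_k(t_k-1)=t_{k-1}^2,\qquad t_{k+1}(t_k-1)\leq t_kt_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\delta_k=\frac12+\frac14\big(\sqrt{t_k^2+1/4}+t_k\big)^{-1}$, which gives the claims on $\delta_k$, $t_k$ and $\alpha_k$. The equality in~\eqref{tprop} restates~\eqref{nesterov}. Since $t_{k+1}/t_k=1+\delta_k/t_k$ decreases, $t_{k+1}(t_k-1)=(t_{k+1}/t_k)t_{k-1}^2\leq t_kt_{k-1}$.
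\end{proof}

\section{BiFRB with Nesterov's parameters and its merit function}\label{sec:merit}
\subsection{The method}
The following assumption is in force from now on. Its last item is the condition on the kernel used in~\cite{WW}.

\begin{assumption}\label{ass}
(i) $f$ is proper, lsc and convex.

(ii) $g$ is convex and $\nabla g$ is $L$-Lipschitz, where $L>0$.

(iii) $F=f+g$ attains its minimum $F^*$.

(iv) $h:\Rn\to\R$ is strongly convex and $\nabla h$ is $L_{\nabla h}$-Lipschitz.
\end{assumption}

\begin{algorithm}[BiFRB~\cite{WW} with Nesterov's parameters]\label{alg:BiFRB}
Take $x_{-1},x_0\in\Rn$, $\lambda>0$, and $\alpha_k$ from~\eqref{nesterov}. For $k\in\N$, set
\begin{align*}
y_k&=x_k+\lambda\big(\nabla g(x_{k-1})-\nabla g(x_k)\big),\\
x_{k+1}&=\argmin_{x\in\Rn}\Big\{f(x)+\Big\langle x-y_k,\nabla g(x_k)+\frac{\alpha_k}{\lambda}(x_{k-1}-x_k)\Big\rangle+\frac1\lambda D_h(x,y_k)\Big\}.
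\end{align*}
\end{algorithm}

Put $\phi=h-\norm{\cdot}^2/2$ and $\ell=\lambda L$. Fix a minimizer $x^*$ of $F$ and define
\[
\hat f=\lambda\big(f-f(x^*)+\ip{\nabla g(x^*)}{\cdot-x^*}\big),\qquad\hat g=\lambda D_g(\cdot,x^*).
\]
These functions are convex and nonnegative, their sum is $\lambda(F-F^*)$, and $\nabla\hat g$ is $\ell$-Lipschitz. They do not depend on the choice of $x^*$. Indeed, any other minimizer $x'$ satisfies $\hat g(x')=0$, hence $\nabla\hat g(x')=0$, and so $\lambda D_g(\cdot,x')=D_{\hat g}(\cdot,x')=\hat g$. Along a BiFRB sequence we write
\begin{gather*}
f_k=\hat f(x_k),\quad g_k=\hat g(x_k),\quad u_k=\nabla\hat g(x_k),\quad d_k=D_{\hat g}(x^*,x_k)=\ip{u_k}{x_k-x^*}-g_k,\\
v_k=x_k-x_{k-1},\quad e_k=u_k-u_{k-1},\quad r_k=\nabla\phi(x_{k+1})-\nabla\phi(y_k),\\
z_k=x_k-x^*+(t_k-1)v_k,\quad\Delta_k=z_{k+1}-z_k.
\end{gather*}
Fact~\ref{fact:smooth} gives
\begin{equation}\label{ubound}
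\norm{u_k}^2\leq2\ell\min\{g_k,d_k\}.
\end{equation}
Since $y_k=x_k-e_k$, the optimality condition for $x_{k+1}$ reads
\begin{equation}\label{opt}
s_{k+1}:=\alpha_kv_k-v_{k+1}-u_k-e_k-r_k\in\partial\hat f(x_{k+1}).
\end{equation}
As $\Delta_k=t_{k+1}(v_{k+1}-\alpha_kv_k)$, it follows that
\begin{equation}\label{zrec}
\Delta_k+t_{k+1}(s_{k+1}+u_k+e_k+r_k)=0.
\end{equation}

\subsection{The merit function}
The usual analysis of FISTA pairs the analogue of~\eqref{zrec} with $z_{k+1}$. Here we use a convex combination of $z_{k+1}$ and $z_k$, which amounts to comparing $x_{k+1}$ with both $x_k$ and $x_{k-1}$. Combining convexity inequalities over several lags is the idea behind Zames--Falb multipliers; see~\cite{LRP,PT}. A term like $d_k$ also appears in the energy of~\cite{WP}.

\begin{defn}\label{def:merit}
Let $\theta\in[3/4,1]$, and put
\begin{gather*}
a_k=\theta t_k+(1-\theta)t_{k+1},\qquad b_k=t_{k+1}-\theta t_k,\qquad c_k=a_k(t_k-1)+b_k(2t_k-1),\\
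A_k=\theta t_k^2f_k+(1-\theta)t_kt_{k-1}f_{k-1}.
\end{gather*}
The merit function and its dissipation are
\begin{align*}
E_k&=\tfrac12\norm{z_k}^2+\theta t_k\ip{u_{k-1}}{z_k}+a_{k-1}t_{k-1}g_{k-1}+b_kd_{k-1}+A_k,\\
Q_k&=\big(\theta-\tfrac12\big)\norm{\Delta_k}^2+\theta t_{k+1}\ip{e_k}{\Delta_k}+\frac{c_k}{2\ell}\norm{e_k}^2.
\end{align*}
\end{defn}
The value $E_k$ is finite for $k\geq2$, and Lemma~\ref{lem:t} gives
\begin{equation}\label{clim}
c_k/t_{k+1}^2\to3-2\theta.
\end{equation}

\begin{lemma}\label{lem:descent}
For every kernel, every stepsize and every $k\geq2$,
\begin{equation}\label{descent}
E_{k+1}+Q_k+t_kd_k+t_{k+1}\ip{r_k}{\theta z_{k+1}+(1-\theta)z_k}\leq E_k.
\end{equation}
\end{lemma}
\begin{proof}
We pair~\eqref{zrec} with $w_k=\theta z_{k+1}+(1-\theta)z_k$ and estimate the terms separately. First,
\begin{equation}\label{part1}
\ip{\Delta_k}{w_k}=\tfrac12\norm{z_{k+1}}^2-\tfrac12\norm{z_k}^2+\big(\theta-\tfrac12\big)\norm{\Delta_k}^2.
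\end{equation}

Next, let $\mu_k=\theta(t_{k+1}-1)-(1-\theta)t_k$. It is nonnegative because $t_{k+1}\geq2$ and $\theta\geq3/4$. Comparing coefficients shows that
\[
w_k=(x_{k+1}-x^*)+\mu_k(x_{k+1}-x_k)+(1-\theta)(t_k-1)(x_{k+1}-x_{k-1}).
\]
The subgradient inequality, applied to each of the three differences, yields
\[
\ip{s_{k+1}}{w_k}\geq\theta\big(t_{k+1}f_{k+1}-(t_{k+1}-1)f_k\big)+(1-\theta)\big(t_kf_k-(t_k-1)f_{k-1}\big).
\]
By~\eqref{tprop} and $f_{k-1}\geq0$, therefore,
\begin{equation}\label{part2}
t_{k+1}\ip{s_{k+1}}{w_k}\geq A_{k+1}-A_k.
\end{equation}

For the smooth part, $u_{k-1}=u_k-e_k$ and $w_k=z_k+\theta\Delta_k$ give the identity
\begin{align*}
t_{k+1}\ip{u_k+e_k}{w_k}={}&\theta t_{k+1}\ip{u_k}{z_{k+1}}-\theta t_k\ip{u_{k-1}}{z_k}\\
&+a_k\ip{u_k}{z_k}+b_k\ip{e_k}{z_k}+\theta t_{k+1}\ip{e_k}{\Delta_k}.
\end{align*}
From~\eqref{three} and Fact~\ref{fact:smooth},
\begin{align*}
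\ip{u_k}{z_k}&=g_k+d_k+(t_k-1)\big(g_k-g_{k-1}+D_{\hat g}(x_{k-1},x_k)\big)\\
&\geq t_kg_k-(t_k-1)g_{k-1}+d_k+\frac{t_k-1}{2\ell}\norm{e_k}^2,\\
\ip{e_k}{z_k}&=d_k-d_{k-1}+D_{\hat g}(x_k,x_{k-1})+(t_k-1)\ip{e_k}{v_k}\\
&\geq d_k-d_{k-1}+\frac{2t_k-1}{2\ell}\norm{e_k}^2.
\end{align*}
The weights $a_k$ and $b_k$ are positive, and $a_k(t_k-1)\leq a_{k-1}t_{k-1}$ by~\eqref{tprop}. Also $a_k+b_k-b_{k+1}=t_k+\delta_k-\delta_{k+1}\geq t_k$. Hence
\begin{align}\label{part3}
t_{k+1}\ip{u_k+e_k}{w_k}\geq{}&\big(\theta t_{k+1}\ip{u_k}{z_{k+1}}+a_kt_kg_k+b_{k+1}d_k\big)\nonumber\\
&-\big(\theta t_k\ip{u_{k-1}}{z_k}+a_{k-1}t_{k-1}g_{k-1}+b_kd_{k-1}\big)\nonumber\\
&+t_kd_k+\theta t_{k+1}\ip{e_k}{\Delta_k}+\frac{c_k}{2\ell}\norm{e_k}^2.
\end{align}
By~\eqref{zrec}, the left sides of~\eqref{part1}--\eqref{part3} add up to $-t_{k+1}\ip{r_k}{w_k}$. This proves~\eqref{descent}.
\end{proof}

\begin{lemma}\label{lem:positive}
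Suppose that $\theta^2\ell<1$. There are $\varepsilon>0$ and $k_0\geq2$, depending only on $\theta$ and $\ell$, such that for $k\geq k_0$,
\[
E_k\geq\varepsilon\norm{z_k}^2\qquad\text{and}\qquad\varepsilon\lambda t_k^2\big(F(x_k)-F^*\big)\leq E_k+E_{k+1}.
\]
\end{lemma}
\begin{proof}
By~\eqref{ubound}, $\theta t_k|\ip{u_{k-1}}{z_k}|\leq\theta\sqrt\ell\,\big(\frac12\norm{z_k}^2+t_k^2g_{k-1}\big)$. Since $a_{k-1}t_{k-1}/t_k^2\to1$, we obtain
\[
E_k\geq\varepsilon\big(\norm{z_k}^2+t_k^2g_{k-1}+t_k^2f_k\big)
\]
for large $k$, with $\varepsilon=(1-\theta\sqrt\ell)/2$. Apply this at $k$ and at $k+1$.
\end{proof}

\section{Convergence rates}\label{sec:rates}
\subsection{Euclidean case}
When $\phi$ is affine, $r_k=0$ and BiFRB is the scheme~\eqref{iFRB}.

\begin{theorem}[acceleration]\label{thm:fast}
Suppose that $\phi$ is affine and $\lambda L<4/3$. Let $(x_k)$ be generated by BiFRB, let $x^*$ minimize $F$, and put $R=\max\{\norm{x_{-1}-x^*},\norm{x_0-x^*}\}$.

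(i) There is a constant $C$, depending only on $\lambda L$, such that
\[
(\forall k\geq1)\qquad F(x_k)-F^*\leq\frac{CR^2}{\lambda k^2}.
\]

(ii) We have $\sum_{k\geq1}k^2\dist^2\big(0,\partial F(x_k)\big)<\infty$.

(iii) The sequence $(x_k)$ converges to a minimizer of $F$.
\end{theorem}
\begin{proof}
Take $\theta=3/4$. Then $\theta^2\ell<1$, so Lemma~\ref{lem:positive} applies. By~\eqref{clim}, the coefficients of $Q_k$, viewed as a quadratic form in $(\Delta,e)=(\Delta_k,t_{k+1}e_k)$, converge to those of
\[
\frac14\norm{\Delta}^2+\frac34\ip{e}{\Delta}+\frac{3}{4\ell}\norm{e}^2
=\frac14\Big\lVert\Delta+\frac32e\Big\rVert^2+\frac34\Big(\frac1\ell-\frac34\Big)\norm{e}^2.
\]
This form is positive definite because $\ell<4/3$. After decreasing $\varepsilon$ and increasing $k_0$ in a way that depends only on $\ell$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{decrease}
(\forall k\geq k_0)\qquad E_{k+1}+\varepsilon\big(\norm{\Delta_k}^2+t_{k+1}^2\norm{e_k}^2\big)+t_kd_k\leq E_k.
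\end{equation}
Thus $(E_k)_{k\geq k_0}$ is nonnegative and nonincreasing, and so it converges.

(i) We have $x_{k+1}=\prox_{\hat f}(\xi_k)$ with $\xi_k=x_k+\alpha_kv_k-2u_k+u_{k-1}$. Since $x^*$ minimizes $\hat f$, it follows that $\norm{x_{k+1}-x^*}\leq\norm{\xi_k-x^*}$ and $f_{k+1}\leq\norm{\xi_k-x^*}^2/2$. Moreover,
\[
\norm{\xi_k-x^*}\leq(3+3\ell)\max\{\norm{x_k-x^*},\norm{x_{k-1}-x^*}\},
\]
and $g_k,d_k\leq\ell\norm{x_k-x^*}^2/2$. As $3+3\ell<7$, each of $\norm{x_k-x^*}^2$, $f_k$, $g_k$ and $d_k$ is at most $49^kR^2$ for $k\geq1$. This proves (i) for $k<k_0$ and shows that $E_{k_0}\leq C_0R^2$, where $C_0$ depends only on $\ell$. For $k\geq k_0$, Lemma~\ref{lem:positive} gives $F(x_k)-F^*\leq2C_0R^2/(\varepsilon\lambda t_k^2)$, and $t_k\geq k/2$.

(ii) By~\eqref{zrec}, $e_{k+1}-e_k-\Delta_k/t_{k+1}=s_{k+1}+u_{k+1}\in\lambda\partial F(x_{k+1})$. It remains to sum~\eqref{decrease}.

(iii) We compare the merit functions of two minimizers, as Jang and Ryu~\cite{JR} and Bo\c{t}, Fadili and Nguyen~\cite{BFN} did for Nesterov's method. The sequence $(z_k)$ is bounded by Lemma~\ref{lem:positive}, and
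\begin{equation}\label{average}
x_k-x^*=(1-1/t_k)(x_{k-1}-x^*)+z_k/t_k.
\end{equation}
So $(x_k)$ is bounded, and its cluster points minimize $F$ by (i). Now let $x^*$ and $x'$ be two cluster points, put $\zeta=x'-x^*$, and let $E_k'$ be the merit function built from $x'$. Passing from $x^*$ to $x'$ replaces $z_k$ by $z_k-\zeta$ and $d_k$ by $d_k-\ip{u_k}{\zeta}$, while $f_k$, $g_k$ and $u_k$ are unchanged. Since $\theta t_k+b_k=t_{k+1}$, the numbers
\[
\omega_k:=\ip{z_k+t_{k+1}u_{k-1}}{\zeta}=E_k-E_k'+\tfrac12\norm{\zeta}^2
\]
converge to some $\omega$. Multiply~\eqref{average} by $t_k^2$, use~\eqref{tprop}, and sum:
\[
t_N^2\ip{x_N-x^*}{\zeta}=t_0^2\ip{x_0-x^*}{\zeta}+\sum_{k=1}^Nt_k\omega_k-\sum_{k=1}^Nt_kt_{k+1}\ip{u_{k-1}}{\zeta}.
\]
Because $\sum_{k=1}^Nt_k=t_N^2-t_0^2$, the first sum is $(\omega+o(1))t_N^2$. By~\eqref{ubound} and~\eqref{decrease}, the series $\sum_kt_k\norm{u_{k-1}}^2$ converges. For every $K\geq1$, the Cauchy--Schwarz inequality gives
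\[
\sum_{k=K}^Nt_kt_{k+1}\norm{u_{k-1}}\leq t_{N+1}t_N\Big(\sum_{k\geq K}t_k\norm{u_{k-1}}^2\Big)^{1/2},
\]
so the second sum is $o(t_N^2)$. Hence $\ip{x_N-x^*}{\zeta}\to\omega$. Subsequences converging to $x^*$ and to $x'$ give $0=\omega=\norm{\zeta}^2$.
\end{proof}

The number $4/3$ is the familiar stability limit on quadratics; compare~\cite[Lemma 2.1]{PT}. With the parameters~\eqref{nesterov}, the endpoint is excluded too.

\begin{proposition}[the stepsize range is exact]\label{prop:sharp}
Suppose that $\phi$ is affine and $\lambda L\geq4/3$. Let $f=0$, $g=L\norm{\cdot}^2/2$ and $x_{-1}=x_0\neq0$. Then $F(x_k)\to\infty$.
\end{proposition}
\begin{proof}
We have $x_k=(-1)^k\tau_kx_0$, where $\tau_0=1$, $\tau_1=\ell-1>0$ and, for $k\geq1$,
\[
\tau_{k+1}=(2\ell-1-\alpha_k)\tau_k+(\ell-\alpha_k)\tau_{k-1}.
\]
Both coefficients are positive, and their sum is at least $3-2\alpha_k\geq1+2/t_{k+1}$. Thus $m_k=\min\{\tau_{k-1},\tau_k\}$ is positive and nondecreasing, and $m_{k+2}\geq(1+2/t_{k+2})m_k$. Since $t_k\leq k+2$, we get $m_k\to\infty$.
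\end{proof}

\subsection{Non-Euclidean case}
If $\phi$ is convex, then $r_k$ acts as extra friction, up to an error caused by the reflection.

\begin{theorem}[function value rate]\label{thm:slow}
Suppose that $\phi$ is convex but not affine, that $F$ is coercive, and that $\lambda L<2/(1+L_{\nabla h})$. Then every BiFRB sequence satisfies $F(x_k)-F^*=O(1/k)$.
\end{theorem}
\begin{proof}
Put $M=L_{\nabla h}-1$. Then $0\leq D_\phi(x,y)\leq M\norm{x-y}^2/2$, so $M>0$ and $\nabla\phi$ is $M$-Lipschitz. The stepsize condition says that
\[
\eta:=\frac1{2\ell}-\frac12-\frac M4>0.
\]
In particular, $\ell<1$. Since $v_{k+1}=(x_{k+1}-y_k)-e_k$, Fact~\ref{fact:smooth} gives
\begin{equation}\label{friction}
\ip{r_k}{v_{k+1}}\geq\frac1M\norm{r_k}^2-\ip{r_k}{e_k}\geq-\frac M4\norm{e_k}^2.
\end{equation}

We first show that $(x_k)$ is bounded. For $k\geq1$, write~\eqref{opt} as
\[
\big(v_{k+1}-(\alpha_kv_k-e_k)\big)+(s_{k+1}+u_{k+1})-e_{k+1}+r_k=0.
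\]
Pair this with $v_{k+1}$, and use~\eqref{friction} together with
\begin{align*}
\ip{v_{k+1}-(\alpha_kv_k-e_k)}{v_{k+1}}&\geq\tfrac12\norm{v_{k+1}}^2-\tfrac12\norm{\alpha_kv_k-e_k}^2,\\
\ip{s_{k+1}+u_{k+1}}{v_{k+1}}&\geq f_{k+1}+g_{k+1}-f_k-g_k+\tfrac1{2\ell}\norm{e_{k+1}}^2.
\end{align*}
For $V_k=f_k+g_k+\frac12\norm{v_k-e_k}^2+\big(\eta+\frac M4\big)\norm{e_k}^2$, the result is
\[
V_{k+1}-V_k\leq\tfrac12\norm{\alpha_kv_k-e_k}^2-\tfrac12\norm{v_k-e_k}^2
=-\frac{1-\alpha_k}{2}\big((1+\alpha_k)\norm{v_k}^2-2\ip{e_k}{v_k}\big).
\]
The right side is nonpositive once $1+\alpha_k\geq2\ell$, which holds for large $k$. So $(F(x_k))_{k\geq1}$ is bounded, and coercivity provides $B$ with $\norm{x_k-x^*}\leq B$ for all $k$.

Now take $\theta=1$ and put $P_k=D_\phi(x^*,x_k)\in[0,MB^2/2]$. By~\eqref{three} and the bound $\norm{\nabla\phi(x_k)-\nabla\phi(y_k)}\leq M\norm{e_k}$, we have $\ip{r_k}{x_{k+1}-x^*}\geq P_{k+1}-P_k-MB\norm{e_k}$. Combined with~\eqref{friction}, this gives
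\[
t_{k+1}\ip{r_k}{z_{k+1}}\geq t_{k+1}(P_{k+1}-P_k)-MBt_{k+1}\norm{e_k}-\frac M4t_{k+1}^2\norm{e_k}^2.
\]
Minimizing $Q_k$ over $\Delta_k$ and using~\eqref{clim}, we find for large $k$ that
\[
Q_k\geq\Big(\frac{c_k}{2\ell}-\frac{t_{k+1}^2}{2}\Big)\norm{e_k}^2\geq\Big(\frac M4+\frac\eta2\Big)t_{k+1}^2\norm{e_k}^2.
\]
Since $\eta\tau^2/2-MB\tau\geq-M^2B^2/(2\eta)$ for all $\tau$, and $\delta_k<1$, Lemma~\ref{lem:descent} yields
\[
E_{k+1}+t_{k+1}P_{k+1}\leq E_k+t_kP_k+\frac{MB^2}{2}+\frac{M^2B^2}{2\eta}
\]
for large $k$. Thus $E_k$ grows at most linearly, and Lemma~\ref{lem:positive} gives the rate.
\end{proof}

\section{Non-Euclidean kernels do not accelerate}\label{sec:lower}
The examples in this section are supported on a line and have $g=0$. They therefore satisfy Assumption~\ref{ass} for every $L$.

\begin{lemma}\label{lem:line}
Suppose that $\phi$ is not concave (respectively, not convex). Then there are $\bar x\in\Rn$ and a unit vector $\nu$ such that the strictly increasing function
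\[
\psi(\tau)=\ip{\nabla h(\bar x+\tau\nu)-\nabla h(\bar x)}{\nu}
\]
has a derivative $m>1$ (respectively, $0<m<1$) at $0$.

Let $\chi:\R\to\R$ be convex and differentiable. Put $g=0$, $f(\bar x+\tau\nu)=\chi(\tau)/\lambda$, and $f=\infty$ off the line $\bar x+\R\nu$. If $x_{-1}$ and $x_0$ lie on this line, then BiFRB generates $x_k=\bar x+\tau_k\nu$ with
\begin{equation}\label{scalar}
\psi(\tau_{k+1})+\chi'(\tau_{k+1})=\psi(\tau_k)+\alpha_k(\tau_k-\tau_{k-1}).
\end{equation}
\end{lemma}
\begin{proof}
There is a line on which $\phi$ is not concave (not convex). The derivative of $\phi$ along this line is Lipschitz, hence absolutely continuous, and it is not nonincreasing (not nondecreasing). It therefore has a positive (negative) derivative $m-1$ at some point $\bar x$. Strong convexity of $h$ shows that $\psi$ is strictly increasing and $m>0$. Finally, $g=0$ gives $y_k=x_k$, and~\eqref{scalar} is the optimality condition on the line.
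\end{proof}

\begin{theorem}[the exponent one is exact]\label{thm:lower}
Suppose that $\phi$ is convex but not affine. Let $\lambda>0$ and let $p\geq4$ be an even integer. There are a coercive semialgebraic problem satisfying Assumption~\ref{ass}, a starting point $x_{-1}=x_0$ and $c>0$ such that the BiFRB sequence satisfies
\[
(\forall k\geq1)\qquad F(x_k)-F^*\geq c\,k^{-p/(p-2)}.
\]
In particular, no stepsize guarantees a rate $O(k^{-q})$ with $q>1$.
\end{theorem}
\begin{proof}
The function $\phi$ is not concave, so Lemma~\ref{lem:line} applies with $m>1$. Take $\chi(\tau)=\tau^p/p$. Fix $m'\in(1,m)$, and put $K=2/(m'-1)$ and $\varepsilon=(m'-1)/(m'+1)$. Choose $\xi>0$ so small that $\psi(\tau)\geq m'\tau$ on $[0,\xi]$ and $K\xi^{p-2}\leq\varepsilon$. Start from $\tau_{-1}=\tau_0=\xi$ and define $q_k=\psi(\tau_k)-\tau_{k-1}$. We claim that
\begin{equation}\label{cone}
(\forall k\in\N)\qquad0<\tau_k\leq\tau_{k-1}\leq\xi\quad\text{and}\quad\tau_k\leq Kq_k.
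\end{equation}

This holds for $k=0$ because $q_0\geq(m'-1)\xi$. Assume it for some $k$. Then the right side of~\eqref{scalar} lies in $[q_k+\tau_k,\psi(\tau_k)]$ and is positive. The function $\tau\mapsto\psi(\tau)+\tau^{p-1}$ is strictly increasing and vanishes at $0$, so $0<\tau_{k+1}\leq\tau_k$. Moreover,
\begin{equation}\label{qrec}
q_{k+1}\geq q_k-\tau_{k+1}^{p-1}\geq(1-K\tau_k^{p-2})q_k\geq(1-\varepsilon)q_k.
\end{equation}
Consequently,
\[
m'\tau_{k+1}\leq\psi(\tau_{k+1})=q_{k+1}+\tau_k\leq\Big(1+\frac K{1-\varepsilon}\Big)q_{k+1}=m'Kq_{k+1},
\]
which proves~\eqref{cone}.

Pick $C>0$ with $(1-s)^{2-p}\leq1+Cs$ on $[0,\varepsilon]$. By~\eqref{cone} and~\eqref{qrec},
\[
q_{k+1}^{2-p}\leq q_k^{2-p}(1+CK\tau_k^{p-2})\leq q_k^{2-p}+CK^{p-1}.
\]
Hence $q_k\geq c'k^{-1/(p-2)}$ for some $c'>0$ and all $k\geq1$. The claim follows from $L_{\nabla h}\tau_k\geq\psi(\tau_k)\geq q_k$ and $F(x_k)-F^*=\tau_k^p/(\lambda p)$.
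\end{proof}

\begin{theorem}[failure of convergence]\label{thm:fail}
Suppose that $\phi$ is not convex, and let $\lambda>0$. There is a strongly convex problem satisfying Assumption~\ref{ass}, whose domain is a line, with the following property. If $x_{-1},x_0\in\dom F$ are not both equal to the minimizer, then the BiFRB sequence satisfies $F(x_k)\not\to F^*$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:line} with $m<1$ and $\chi(\tau)=(1-m)^2\tau^2/8$. Put $\omega=(1+m)/2<1$, so that $m+(1-m)^2/4=\omega^2$. Suppose that $F(x_k)\to F^*$, that is, $\tau_k\to0$. Since $\psi'(0)=m$ and $\alpha_k\to1$, solving~\eqref{scalar} for $\tau_{k-1}$ gives
\[
\begin{pmatrix}\tau_{k-1}\\\tau_k\end{pmatrix}=S_k\begin{pmatrix}\tau_k\\\tau_{k+1}\end{pmatrix},
\qquad\text{where}\quad S_k\to S=\begin{pmatrix}2\omega&-\omega^2\\1&0\end{pmatrix}.
\]
The only eigenvalue of $S$ is $\omega$, so $S$ is a strict contraction in some norm on $\R^2$. In that norm, the size of $(\tau_k,\tau_{k+1})$ is eventually nondecreasing. As it tends to $0$, we have $\tau_k=0$ for large $k$. Because $\alpha_k>0$, backward induction in~\eqref{scalar} gives $\tau_0=\tau_{-1}=0$.
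\end{proof}

\begin{remark}[comparison with~\cite{WW}]
(i) The kernels in~\cite[Proposition 4.2]{WW} have strong convexity modulus greater than $2$, so Theorem~\ref{thm:lower} applies to all of them. The objective in its proof has Kurdyka--\L ojasiewicz exponent $1-1/p$. For this exponent, $k^{-p/(p-2)}$ is the order of the upper bound in~\cite[Theorem 5.2]{WW}, which holds without any inertia.

(ii) The function $\phi$ is convex exactly when $h$ is $1$-strongly convex. By Theorems~\ref{thm:fast}, \ref{thm:slow} and~\ref{thm:fail}, this is necessary and sufficient for some stepsize to give $F(x_k)\to F^*$ on all coercive problems satisfying Assumption~\ref{ass}. For instance, the kernel $\sqrt{1+\norm{x}^2}+\norm{x}^2/2$ of~\cite[Example 3.5]{WW} allows $\lambda L<2/3$.
\end{remark}

\section{Inertia in the dual space}\label{sec:mirror}
With the parameters~\eqref{nesterov} in place of a constant inertial parameter, the mirror inertial FRB method of~\cite{WTOW} reads
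\begin{equation}\label{mirror}
\begin{aligned}
x_{k+1}=(\nabla h+\lambda\partial f)^{-1}\Big(&\nabla h(x_k)+\alpha_k\big(\nabla h(x_k)-\nabla h(x_{k-1})\big)\\
&-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\Big).
\end{aligned}
\end{equation}
Cycles have been used to disprove convergence of the heavy-ball method~\cite{LRP}, and Goujaud, Taylor and Dieuleveut~\cite{GTD} did so with regular polygons. We deform a small regular polygon so that the third derivative of $h$ offsets the dissipation of the implicit step.

\begin{lemma}\label{lem:cycle}
Let $h:\R^2\to\R$ be of class $C^4$, with $\nabla^2h(0)=I$ and $T=\nabla^3h(0)\neq0$. There are $N\geq2$ and $N$-periodic sequences $(\bar x_j)_{j\in\mathbb Z}$ in $\R^2$ and $(\beta_j)_{j\in\mathbb Z}$ in $\R$ such that the vectors
\[
\bar s_j=-\nabla h(\bar x_j)+2\nabla h(\bar x_{j-1})-\nabla h(\bar x_{j-2})
\]
satisfy
\begin{equation}\label{interp}
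\beta_j>\beta_i+\ip{\bar s_i}{\bar x_j-\bar x_i}\qquad\text{whenever }j\not\equiv i\pmod N.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a family of closed curves.} Let $\gamma_0(t)=(\cos t,\sin t)$ and $w(t)=T[\gamma_0'(t),\gamma_0'(t),\cdot]\in\R^2$. In coordinates,
\[
w_i(t)=T_{11i}\sin^2t-2T_{12i}\sin t\cos t+T_{22i}\cos^2t.
\]
If $w$ were constant, then $T_{12i}=0$ and $T_{11i}=T_{22i}$ for $i=1,2$, and symmetry would force $T=0$. So $w$ is not constant. Let $\bar w$ be its mean, let $W$ be a $2\pi$-periodic primitive of $w-\bar w$, and put $\gamma_\varepsilon=\gamma_0+\varepsilon W$. Then
\begin{equation}\label{J}
J(\varepsilon):=\int_0^{2\pi}T[\gamma_\varepsilon',\gamma_\varepsilon',\gamma_\varepsilon']\,dt=3\varepsilon\int_0^{2\pi}\norm{w-\bar w}^2dt+O(\varepsilon^2),
\end{equation}
where the constant term vanishes because $\gamma_0'(t+\pi)=-\gamma_0'(t)$.

For $|\varepsilon|\leq1$ and $0<\rho\leq1$, set $X=\rho\gamma_\varepsilon$ and $Y=\nabla h\circ X$. The curve $Y$ is of class $C^3$. All $O(\cdot)$ terms below are uniform, with constants depending only on $h$. The chain rule and $\gamma_0'''=-\gamma_0'$ give
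\begin{equation}\label{close}
X'/\rho=\gamma_0'+O(|\varepsilon|),\qquad-Y'''/\rho=\gamma_0'+O(|\varepsilon|+\rho).
\end{equation}
Moreover, $2\ip{Y''}{X'}=\nabla^3h(X)[X',X',X']+\frac{d}{dt}\ip{\nabla^2h(X)X'}{X'}$, so
\begin{equation}\label{work}
\int_0^{2\pi}\ip{Y''}{X'}\,dt=\frac{\rho^3}{2}\big(J(\varepsilon)+O(\rho)\big).
\end{equation}

\emph{Step 2: discretization.} For $N\geq2$, let $\kappa=2\pi/N$, $\bar x_j=X(j\kappa)$ and $\xi_j=\gamma_0(j\kappa)$. Then
\[
\bar x_{j+1}-\bar x_j=\int_0^\kappa X'(j\kappa+\tau)\,d\tau,\qquad
\bar s_{j+1}-\bar s_j=-\int_{[0,\kappa]^3}Y'''\big((j-2)\kappa+\tau_1+\tau_2+\tau_3\big)\,d\tau.
\]
By~\eqref{close}, there is $C\geq1$, depending only on $h$, such that each of the vectors
\begin{equation}\label{increments}
\frac{\bar x_{j+1}-\bar x_j}{\rho}\qquad\text{and}\qquad\frac{\bar s_{j+1}-\bar s_j}{\rho\kappa^2}
\end{equation}
lies within $C\kappa(|\varepsilon|+\rho+\kappa)$ of $\xi_{j+1}-\xi_j$. Define
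\[
\Gamma(\varepsilon)=\sum_{j=0}^{N-1}\tfrac12\ip{\bar s_j+\bar s_{j+1}}{\bar x_{j+1}-\bar x_j}.
\]
This is continuous in $\varepsilon$. For fixed $\varepsilon$ and $\rho$, convergence of Riemann sums shows that $\Gamma(\varepsilon)/\kappa^2\to-\int_0^{2\pi}\ip{Y''}{X'}\,dt$ as $N\to\infty$.

We now choose the parameters in order. By~\eqref{J}, there is $0<\varepsilon_0\leq1/(60C)$ with $J(-\varepsilon_0)<0<J(\varepsilon_0)$. Next take $\rho\leq1/(60C)$ so small that~\eqref{work} has opposite signs at $\pm\varepsilon_0$. Then take $N$ so large that $\kappa\leq1/(60C)$ and $\Gamma(\pm\varepsilon_0)$ have opposite signs. Finally, fix $\varepsilon\in(-\varepsilon_0,\varepsilon_0)$ with $\Gamma(\varepsilon)=0$. The vectors~\eqref{increments} are now within $\kappa/20$ of $\xi_{j+1}-\xi_j$, and
\[
\beta_0=0,\qquad\beta_{j+1}-\beta_j=\tfrac12\ip{\bar s_j+\bar s_{j+1}}{\bar x_{j+1}-\bar x_j}
\]
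defines an $N$-periodic sequence.

\emph{Step 3: proof of~\eqref{interp}.} By periodicity, we may assume that $0<|j-i|\leq N/2$. Extend $\bar x$, $\bar s$ and $\xi$ from $\mathbb Z$ to $\R$ by linear interpolation. Then $\beta_j-\beta_i=\int_i^j\ip{\bar s(\tau)}{\bar x'(\tau)}\,d\tau$, and so
\[
\frac{\beta_j-\beta_i-\ip{\bar s_i}{\bar x_j-\bar x_i}}{\rho^2\kappa^2}
=\int_i^j\!\int_i^\tau\Big\langle\frac{\bar s'(\sigma)}{\rho\kappa^2},\frac{\bar x'(\tau)}{\rho}\Big\rangle\,d\sigma\,d\tau.
\]
Since $\norm{\xi'}\leq\kappa$, the integrand differs from $\ip{\xi'(\sigma)}{\xi'(\tau)}$ by at most $(\frac1{10}+\frac1{400})\kappa^2\leq\kappa^2/9$. The region of integration has area $(j-i)^2/2$, and
\[
\int_i^j\!\int_i^\tau\ip{\xi'(\sigma)}{\xi'(\tau)}\,d\sigma\,d\tau=\tfrac12\norm{\xi_j-\xi_i}^2=1-\cos\big((j-i)\kappa\big)\geq\frac2{\pi^2}(j-i)^2\kappa^2.
\]
As $2/\pi^2>1/18$, inequality~\eqref{interp} follows.
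\end{proof}

\begin{theorem}[kernels of the mirror method]\label{thm:mirror}
(i) Suppose that $h$ is a quadratic polynomial, and let $\sigma$ be the least eigenvalue of its Hessian. If $\lambda L<4\sigma/3$, then every sequence generated by~\eqref{mirror} converges to a minimizer, and $F(x_k)-F^*=O(1/k^2)$.

(ii) Suppose that $n\geq2$ and that $h$ is of class $C^4$ but not a quadratic polynomial. For every $\lambda>0$, there are a coercive problem satisfying Assumption~\ref{ass} and points $x_{-1},x_0$ such that the sequence generated by~\eqref{mirror} is eventually periodic and $F(x_k)\not\to F^*$.
\end{theorem}
\begin{proof}
(i) Let $H=\nabla^2h$. The points $H^{1/2}x_k$ satisfy~\eqref{iFRB} for the functions $f\circ H^{-1/2}$ and $g\circ H^{-1/2}$. The gradient of the latter is $(L/\sigma)$-Lipschitz, so Theorem~\ref{thm:fast} applies.

(ii) At some point, the third derivative of $h$ in some direction is nonzero. Take an affine plane through this point that contains this direction. We use $g=0$, put $f=\infty$ off the plane, and start in the plane. The iteration then depends only on the restriction of $h$ to the plane, and it is invariant under affine changes of coordinates. We may thus assume that $n=2$ and that $h$ satisfies the hypotheses of Lemma~\ref{lem:cycle}.

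By~\eqref{interp}, the vectors $\bar s_i$ are not all zero. Choose $0<\eta<\max_i\norm{\bar s_i}$ so small that~\eqref{interp} remains true when $\eta\norm{\bar x_j-\bar x_i}$ is added to its right side. Modifying the classical construction for cyclically monotone data~\cite[Theorem 24.8]{Roc}, define
\[
\lambda f(x)=\max_{0\leq i<N}\big\{\beta_i+\ip{\bar s_i}{x-\bar x_i}+\eta\norm{x-\bar x_i}\big\}.
\]
This function is finite and convex. It is coercive, because the maximum dominates the average and $\sum_{i=0}^{N-1}\bar s_i=0$. Near $\bar x_i$ only the $i$th term is active, so $\lambda\partial f(\bar x_i)$ is the closed ball with center $\bar s_i$ and radius $\eta$. In particular, some $\bar x_i$ does not minimize $f$.

A sequence satisfies~\eqref{mirror} at step $k$ if and only if
\begin{equation}\label{inclusion}
\nabla h(x_k)+\alpha_k\big(\nabla h(x_k)-\nabla h(x_{k-1})\big)-\nabla h(x_{k+1})\in\lambda\partial f(x_{k+1}).
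\end{equation}
For the sequence $(\bar x_k)$, the left side equals $\bar s_{k+1}-(1-\alpha_k)\big(\nabla h(\bar x_k)-\nabla h(\bar x_{k-1})\big)$. Since $\alpha_k\to1$, there is $K\geq1$ such that $(\bar x_k)$ satisfies~\eqref{inclusion} for all $k\geq K$. Set $x_k=\bar x_k$ for $k\geq K-1$. For $k=K-1,\ldots,0$ in turn, pick any element of $\lambda\partial f(x_{k+1})$, equate it with the left side of~\eqref{inclusion}, and solve for $x_{k-1}$. This is possible because $\alpha_k>0$ and $\nabla h$ is a bijection. The resulting sequence is generated by~\eqref{mirror} from $x_{-1},x_0$, and it visits a nonoptimal point infinitely often.
\end{proof}

\section{Conclusions}\label{sec:end}
With Nesterov's parameters, the behavior of BiFRB on convex problems is decided by $h-\norm{\cdot}^2/2$. Suitable stepsizes give the rate $O(1/k^2)$ when this function is affine. When it is convex but not affine, the best exponent on coercive problems is one. Otherwise convergence can fail. Thus FRB does admit Nesterov acceleration, with no auxiliary sequence or correction term, but within BiFRB this requires the Euclidean distance. Among $C^4$ kernels in dimension at least two, dual inertia adds only the remaining quadratic kernels. The following questions are not settled here.
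\begin{itemize}
\item[-] We do not know the exact stepsize range in Theorem~\ref{thm:slow}, whether coercivity can be dropped there, or whether the iterates converge.
\item[-] The proof of Theorem~\ref{thm:mirror}(ii) uses four derivatives of the kernel and two dimensions. Less regular kernels and the case $n=1$ need another argument.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ACFR} H. Attouch, Z. Chbani, J. Fadili, and H. Riahi, \emph{First-order optimization algorithms via inertial systems with Hessian driven damping}, Math. Program., 193 (2022), pp.~113--155.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.
\bibitem{BFN} R. I. Bo\c{t}, J. Fadili, and D.-K. Nguyen, \emph{The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv:2510.22715, 2025.
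\bibitem{BNZ} R. I. Bo\c{t}, D.-K. Nguyen, and C. Zong, \emph{Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints}, arXiv:2412.11505, 2024.
\bibitem{DTAB} R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, \emph{Optimal complexity and certification of Bregman first-order methods}, Math. Program., 194 (2022), pp.~41--83.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.
\bibitem{JR} U. Jang and E. K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513, 2025.
\bibitem{LZ} G. Lan and Y. Zhou, \emph{Random gradient extrapolation for distributed and stochastic optimization}, SIAM J. Optim., 28 (2018), pp.~2753--2782.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016), pp.~57--95.
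\bibitem{MT} Y. Malitsky and M. K. Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim., 30 (2020), pp.~1451--1472.
\bibitem{Nes} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp.~372--376.
\bibitem{PT} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, \emph{Exact (non-)accelerations of heavy-ball discretizations}, arXiv:2611.13584, 2026.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program., 195 (2022), pp.~79--148.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, \emph{Exact worst-case performance of first-order methods for composite convex optimization}, SIAM J. Optim., 27 (2017), pp.~1283--1313.
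\bibitem{WW} Xianfu Wang and Ziyuan Wang, \emph{A Bregman inertial forward-reflected-backward method for nonconvex minimization}, arXiv:2207.01170, 2022.
\bibitem{WP} Zepeng Wang and J. Peypouquet, \emph{Accelerated backward forward method for convex optimization}, arXiv:2604.26420, 2026.
\bibitem{WTOW} Ziyuan Wang, A. Themelis, H. Ou, and Xianfu Wang, \emph{A mirror inertial forward-reflected-backward splitting: global convergence and linesearch extension beyond convexity and Lipschitz smoothness}, arXiv:2212.01504, 2022.
\end{thebibliography}
\end{document}
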